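\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ab}{\bm A}\newcommand{\Gb}{\bm G}\newcommand{\Hb}{\bm H}
\newcommand{\Jb}{\bm J}\newcommand{\Pb}{\bm P}\newcommand{\Qb}{\bm Q}
\newcommand{\Rb}{\bm R}\newcommand{\Sm}{\bm S}\newcommand{\Ub}{\bm U}
\newcommand{\Vb}{\bm V}\newcommand{\Wb}{\bm W}\newcommand{\Yb}{\bm Y}
\newcommand{\eb}{\bm e}\newcommand{\gb}{\bm g}\newcommand{\xb}{\bm x}
\newcommand{\zero}{\bm 0}
\newcommand{\Lambdab}{\bm\Lambda}\newcommand{\Sigmab}{\bm\Sigma}
\newcommand{\Omegab}{\bm\Omega}

\title{A Least Squares Proof of the Consistency Theorem for\\
Randomized Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

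\begin{document}
\maketitle

\begin{abstract}
Randomized singular value decomposition approximates a large matrix by
projecting it onto a random subspace of low dimension. For Gaussian sampling,
\citet{chw} showed that the mean of the projector is diagonal in the basis of
left singular vectors, with entries that lie in $(0,1)$ and decrease strictly
when the singular values do. In this article, we give a shorter proof, which
inverts no matrix. The bounds and the strict ordering are both read off from
one least squares problem. A small example illustrates the argument.
\end{abstract}

\section{Introduction}

The singular value decomposition (SVD) is the standard way to approximate a
data matrix by one of low rank. Let $\Ab$ be a real $m\times n$ matrix with
$m\le n$, and write its full SVD as
\[
\Ab=\Ub\Sigmab\Vb^\top .
\]
Here $\Ub$ and $\Vb$ are orthogonal, and the $m\times n$ diagonal matrix
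$\Sigmab$ holds the singular values $\sigma_1\ge\dots\ge\sigma_m$. Keeping the
first $k$ singular triples gives a best rank-$k$ approximation, but these
triples are expensive to compute for a large matrix. The randomized SVD (rSVD)
lowers the cost by working inside a random subspace whose dimension $\ell$ is
close to $k$ \citep{rst,hmt}. We recall it in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Randomized SVD \citep{rst}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The matrix $\Ab$ and integers $1\le k\le\ell<m$ and $q\ge0$
\ENSURE Approximations to the first $k$ singular triples of $\Ab$
\STATE Draw a random $\Omegab\in\mathbb R^{n\times\ell}$ and form
$\Yb=(\Ab\Ab^\top)^q\Ab\Omegab$.
\STATE Orthonormalize the columns of $\Yb$ to get $\Qb$.
\STATE Find a thin SVD
$\Qb^\top\Ab=\widehat{\Wb}_\ell\widehat{\Sigmab}_\ell\widehat{\Vb}_\ell^\top$
and put $\widehat{\Ub}_\ell=\Qb\widehat{\Wb}_\ell$.
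\STATE Return the first $k$ triples of
$(\widehat{\Ub}_\ell,\widehat{\Sigmab}_\ell,\widehat{\Vb}_\ell)$.
\end{algorithmic}
\end{algorithm}

\citet[Theorem~2.1]{chw} proved that $E(\Qb\Qb^\top)$ recovers the left
singular vectors of $\Ab$ in their correct order. The result appeared earlier
in \citet[Theorem~2.1]{isvd}, where it justifies averaging over independent
sketches. Both papers express the projector through an inverse Gram matrix and
analyze it with the Sherman--Morrison--Woodbury identity. For $\ell=1$, the
result is a known property of the spatial sign covariance matrix; see
\citet{dtv}.

In this article, we prove the theorem from the fact that an orthogonal
projection gives the nearest point of a subspace. We keep two ideas of
\citet{chw}: changing the sign of a Gaussian row, and permuting the rows.
The monotonicity behind our comparison is also known, from
\citet[Lemma~2.5]{wc} for rSVD residuals and from \citet[Lemma~5]{clmmps} for
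leverage scores, but neither lemma is needed here. Our contribution is the
representation~\eqref{eq:key}, in which the index of the singular vector
affects only the size of a penalty term.

\section{Main theorem}

This section contains the theorem and its complete proof. We make explicit the
condition $\sigma_m>0$. The original proof uses it tacitly, and the statement
is false without it (Section~\ref{sec:singular}).

\begin{thm}[\citealp{chw}]\label{key}
Suppose that $\sigma_1>\dots>\sigma_m>0$, and run Algorithm~\ref{alg} with
independent standard Gaussian entries in $\Omegab$. Then
\begin{equation}\label{eq:mean}
E(\Qb\Qb^\top)=\Ub\Lambdab\Ub^\top,
\end{equation}
where (a)~$\Lambdab=\diag(\lambda_1,\dots,\lambda_m)$,
(b)~$0<\lambda_j<1$ for every $j$, and (c)~$\lambda_1>\dots>\lambda_m$.
\end{thm}

\begin{proof}
Put $s_j=\sigma_j^{2q+1}$ and $\Sm=\diag(s_1,\dots,s_m)$, and let $\Gb$ consist
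of the first $m$ rows of $\Vb^\top\Omegab$. Then $\Gb$ has independent standard
Gaussian entries, and $\Yb=\Ub\Sm\Gb$. Hence $\Pb=\Ub^\top\Qb\Qb^\top\Ub$ is
the orthogonal projector onto the column space of $\Sm\Gb$, and
\eqref{eq:mean} holds with $\Lambdab=E(\Pb)$.

\medskip
(a) \textit{We begin with the off-diagonal entries.}
Let $\Jb$ be the diagonal matrix that changes the sign of the $j$th coordinate.
Replacing $\Gb$ by $\Jb\Gb$ preserves its distribution and, since
$\Sm\Jb=\Jb\Sm$, replaces $\Pb$ by $\Jb\Pb\Jb$. Thus
$E(P_{ij})=-E(P_{ij})=0$ for $i\ne j$.

\medskip
(b) \textit{We turn to the bounds on the diagonal entries.}
Let $\gb_j^\top$ be the $j$th row of $\Gb$, let $\Gb_{-j}$ be $\Gb$ with that
row deleted, and put
\[
\Rb_j=\diag(s_1,\dots,s_{j-1},s_{j+1},\dots,s_m)/s_j .
\]
The number $1-P_{jj}=\|\eb_j-\Pb\eb_j\|^2$ is the squared distance from the
$j$th coordinate vector $\eb_j$ to the column space of $\Sm\Gb$, which is also
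the column space of $\Sm\Gb/s_j$. That is,
\[
1-P_{jj}=\min_{\xb\in\mathbb R^\ell}
\big\{(1-\gb_j^\top\xb)^2+\|\Rb_j\Gb_{-j}\xb\|^2\big\}.
\]
Each pair $(\gb_j,\Gb_{-j})$ is distributed as $(\gb,\Hb)=(\gb_1,\Gb_{-1})$, so
\begin{equation}\label{eq:key}
1-\lambda_j=E(\min f_j),\qquad\text{where}\quad
f_j(\xb)=(1-\gb^\top\xb)^2+\|\Rb_j\Hb\xb\|^2 .
\end{equation}
Almost surely $\gb\ne\zero$ and, because $\ell\le m-1$, the columns of $\Hb$
are linearly independent. Fix such an outcome, and let $\xb_j$ minimize the
least squares criterion $f_j$. Since $\nabla f_j(\zero)=-2\gb\ne\zero$, the
origin is not a minimizer. Therefore $\Hb\xb_j\ne\zero$ and
\[
0<f_j(\xb_j)<f_j(\zero)=1 .
\]
Taking expectations gives $0<\lambda_j<1$.

\medskip
(c) \textit{It remains to compare consecutive entries.}
In passing from $\Rb_j$ to $\Rb_{j+1}$, the common denominator falls from $s_j$
to $s_{j+1}$, and the only numerator that changes rises from $s_{j+1}$ to
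$s_j$. So every diagonal entry increases strictly. As $\Hb\xb_{j+1}\ne\zero$,
\begin{equation}\label{eq:compare}
f_j(\xb_j)\le f_j(\xb_{j+1})<f_{j+1}(\xb_{j+1}).
\end{equation}
Taking expectations of the two ends gives $\lambda_j>\lambda_{j+1}$.
\end{proof}

Step~3 of the algorithm gives
$\widehat{\Ub}_\ell\widehat{\Sigmab}_\ell\widehat{\Vb}_\ell^\top=\Qb\Qb^\top\Ab$.
Multiplying \eqref{eq:mean} on the right by $\Ab$ therefore recovers the
corollary of \citet{chw} as well.

\begin{cor}
In the setting of Theorem~\ref{key},
\[
E\big(\widehat{\Ub}_\ell\widehat{\Sigmab}_\ell\widehat{\Vb}_\ell^\top\big)
=\Ub(\Lambdab\Sigmab)\Vb^\top .
\]
\end{cor}

\section{A numerical example}

The following calculations illustrate the role of \eqref{eq:key} and of the
condition $\sigma_m>0$. The proof does not depend on them. We take $m=n=3$,
$\ell=2$ and $q=0$.

\subsection{The minima are ordered for a single draw}

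The test matrix of \citet{chw} has
$(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(27,24,2)$. Consider the outcome
\[
\Gb=\begin{bmatrix}1&1\\3&0\\0&3\end{bmatrix}.
\]
The column space of $\Sm\Gb$ is the plane orthogonal to
$(3/\sigma_1,-1/\sigma_2,-1/\sigma_3)^\top$. Hence
\[
(1-P_{11},\,1-P_{22},\,1-P_{33})=(8/21,\ 1/21,\ 12/21),
\]
and the diagonal of this projector is not monotone. For the same outcome and
$\xb=(y,z)^\top$, the criterion in \eqref{eq:key} is
$f_j(\xb)=(1-y-z)^2+a_jy^2+b_jz^2$. Its minimum is $(1+1/a_j+1/b_j)^{-1}$,
with the values below.
\[
\begin{array}{c|ccc}
j & a_j & b_j & \min f_j\\ \hline
1 & 8 & 2/3 & 8/21\approx0.381\\
2 & 81/8 & 3/4 & 81/197\approx0.411\\
3 & 243/2 & 108 & 972/989\approx0.983
\end{array}
\]
Both penalty coefficients increase with $j$, and so do the minima. Replacing
$1-P_{jj}$ by $\min f_j$ keeps each marginal distribution and makes the
ordering hold draw by draw.

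\subsection{Theorem~\ref{key} fails for a singular matrix}\label{sec:singular}

Now change $\sigma_3$ to zero. The singular values still decrease strictly,
but $\Pb=\diag(1,1,0)$ almost surely, so (b) and (c) both fail.

In general, suppose that $\sigma_1>\dots>\sigma_{m-1}>\sigma_m=0$. The last row
of $\Sm\Gb$ vanishes, so $\lambda_m=0$, while the proof of (a) is unchanged.
If $\ell<m-1$, our proof applied to the first $m-1$ rows gives
$1>\lambda_1>\dots>\lambda_{m-1}>0$. If $\ell=m-1$, those rows form an almost
surely invertible matrix, and $\lambda_1=\dots=\lambda_{m-1}=1$. This
accounts for every matrix with strictly decreasing singular values.

\section{Discussion and conclusion}

We have proved the consistency theorem for all $q\ge0$ and $1\le\ell<m$, with
every inequality strict. Part~(a) is the symmetry argument of \citet{chw}, and
the simplification lies in (b) and (c). For these parts, their proof uses the
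inverse Gram formula for the projector, a rank-one inverse update to remove a
row, and a second update to exchange two weights. It then adds two inequalities
for the exchanged samples. We replace these steps by evaluating $f_j$ at two
trial points: the origin for (b), and the minimizer of $f_{j+1}$ for (c). The
single fact $\Hb\xb_j\ne\zero$ gives both $\lambda_j<1$ and the strict
ordering.

The argument yields two further facts at no cost. First, $1-P_{jj}$ is the
squared sine of the angle between the $j$th left singular vector and the column
space of $\Qb$. It has the distribution of $\min f_j$, so \eqref{eq:compare}
shows that these angles increase stochastically with $j$. Second, positive
singular values may be repeated. If $\sigma_j=\sigma_{j+1}$, then
$\Rb_j=\Rb_{j+1}$ and $\lambda_j=\lambda_{j+1}$, while \eqref{eq:compare} still
holds whenever $\sigma_j>\sigma_{j+1}$. Thus $E(\Qb\Qb^\top)$ and
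$\Ab\Ab^\top$ have the same eigenspaces, in the same order, for every $\Ab$ of
full row rank.

\end{document}
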